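# A Short Proof of the 0.6603 Approximation Bound for Max-2SAT with Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Max-2SAT-CC, we are given nonnegatively weighted clauses with at most two literals each, and we want to satisfy as much weight as possible while setting at most $K$ variables to one. Bläser and Manthey proved that, for every $\epsilon>0$, the ratio $\frac{6+3e}{16+2e}-\epsilon\approx 0.6603$ is achievable in polynomial time. We give a short, self-contained proof of their theorem, with the slightly better ratio $\frac23-\epsilon$. The algorithm is a deterministic local search. Its analysis rests on one inequality, which only has to be checked for a single clause.

## 1 Introduction

An instance of Max-SAT with cardinality constraint (Max-SAT-CC) consists of Boolean clauses over variables $x_1,\dots,x_n$, a nonnegative weight for each clause, and an integer $K$. The task is to maximize the weight of the satisfied clauses over all assignments with at most $K$ ones. The restriction to clauses with at most $\ell$ literals is called Max-$\ell$SAT-CC. Instances without negative literals form the maximum coverage problem.

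Sviridenko [14] achieved the ratio $1-e^{-1}\approx0.6321$ for Max-SAT-CC and asked whether short clauses allow more. Bläser and Manthey [5, Theorem 1] showed that they do for $\ell=2$, where they reached $\frac{6+3e}{16+2e}-\epsilon$. They round a solution of a linear program twice, once by pipage rounding [1] and once by Sviridenko's sampling method, and balance the two guarantees.

Better ratios have been found since. Hofmeister [9] obtained the asymptotic ratio $\frac34$ by modifying a solution of the linear program before rounding it at random. Bläser, Heynen, and Manthey [4] obtained $1-(1-\frac1\ell)^\ell-\epsilon$ for every fixed $\ell$ by adapting the randomized rounding of Goemans and Williamson [8]. With a hierarchy of semidefinite programs, Raghavendra and Tan [11] achieve about $0.929$ for $\ell=2$. See Austrin and Stanković [3] for this constant and for a corresponding hardness result under the Unique Games Conjecture.

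The simplest earlier proof of the theorem of Bläser and Manthey that we know is the one via [4]. It still needs a polynomial time algorithm for linear programming, an estimate of the probability that rounding satisfies a clause, a tail bound for the number of ones, and a separate treatment of small $K$. A derandomization is then needed to make the algorithm deterministic.

Our proof uses *non-oblivious local search*, that is, local search guided by a potential other than the objective function. This method is due to Alimonti [2] and Khanna et al. [10]. For unconstrained Max-2SAT, Khanna et al. already use a potential that rewards a second true literal in a clause. Giannakos et al. [7] derived from a congestion game a non-oblivious local search with ratio $\frac23$ for unconstrained Max-SAT. Closest to our argument is the work of Filmus and Ward [6] on maximum coverage over a matroid, where all literals are positive. They analyze such a potential by pairing the elements of the current solution with those of an optimum one, and we do the same.

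### 1.1 New Results

We show that local search approximates weighted Max-2SAT-CC within $\frac23-\epsilon$. The algorithm is deterministic, and its running time is polynomial in the input length and in $1/\epsilon$. Since $\frac23>\frac{6+3e}{16+2e}$, this proves Theorem 1 of [5] at full strength. Our contribution is the proof, which needs no relaxation, no probability, no distinction between small and large $K$, and no result from the literature. The ratios of [4, 9, 11] remain better than ours.

The potential gives a clause the score $0$, $2$, or $3$ according to its number of true literals. Up to scaling, these are the harmonic numbers familiar from Rosenthal's potential [12]. What we add is Lemma 1: with these scores, the pairing argument works for literals of both signs, even if one exchange flips both literals of a clause. The passage from such an inequality to a bound on the number of steps is standard for best-response dynamics, see e.g. Roughgarden [13]. We include it in full.

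## 2 A $(\frac23-\epsilon)$-Approximation Algorithm for Max-2SAT-CC

Let $C=\{c_1,\dots,c_m\}$ be the clauses and $w_1,\dots,w_m\ge0$ their rational weights. We may assume $1\le K\le n$. A clause with a single literal $\lambda$ is written as $\lambda\vee\lambda$. Thus every clause has exactly two literals, counted with multiplicity.

We identify an assignment with the set $A$ of variables to which it gives the value one, and call it *feasible* if $|A|\le K$. Flipping the variables of a set $D$ turns $A$ into the symmetric difference $A\triangle D$. A *neighbor* of $A$ is a feasible assignment $A\triangle D$ with $|D|\le2$, where $D=\emptyset$ is allowed.

Let $W(A)$ be the weight of the clauses satisfied by $A$, and let $\mathrm{Opt}$ be the maximum of $W$ over all feasible assignments. For $r=1,2$, let $W_r(A)$ be the weight of the clauses with exactly $r$ true literals under $A$. The *potential* of $A$ is
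$$\Phi(A)=2\,W_1(A)+3\,W_2(A).$$
Since $W=W_1+W_2$, we have
$$0\le 2\,W(A)\le\Phi(A)\le3\,W(A).\tag{1}$$

The algorithm (Figure 1) repeatedly moves to a neighbor of largest potential. In the end, it returns the best assignment that it has visited.

---

LOCAL SEARCH $(C,K,\epsilon)$

**Input:** Weighted clauses $C$ of length at most two, an integer $1\le K\le n$, a rational $0<\epsilon\le1$.

**Output:** A feasible assignment.

1. Let $A_0=\emptyset$ and $T=\lceil K/\epsilon\rceil$.
2. For $t=1,\dots,T$, let $A_t$ be a neighbor of $A_{t-1}$ that maximizes $\Phi$.
3. Return an assignment among $A_0,\dots,A_T$ that maximizes $W$.

---

**Fig. 1.** The local search algorithm. Ties are broken arbitrarily.

Each step evaluates $\Phi$ on $O(n^2)$ neighbors. Hence the algorithm performs $O(Kn^2m/\epsilon)$ arithmetic operations, all on numbers of polynomial length.

### 2.1 The Gain of a Single Step

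The following lemma shows that the potential grows quickly as long as the satisfied weight is well below $\frac23\mathrm{Opt}$.

**Lemma 1.** *Let $A$ and $B$ be feasible assignments. Then $A$ has a neighbor $A'$ with*
$$\Phi(A')-\Phi(A)\ \ge\ \frac{2\,W(B)-3\,W(A)}{K}.$$

*Proof.* List the elements of $A\setminus B$ and those of $B\setminus A$ in any order. Both lists have length at most $K$. For $1\le i\le K$, let $D_i$ consist of the $i$th element of each list that has one. The sets $D_i$ are pairwise disjoint, have at most two elements, and have union $A\triangle B$.

Every $A\triangle D_i$ is feasible. Indeed, it is larger than $A$ only if $D_i$ consists of a single element of $B\setminus A$. In that case the second list is longer than the first, so $|A|+1\le|B|\le K$.

By averaging over these $K$ neighbors, it suffices to prove
$$\sum_{i=1}^K\bigl(\Phi(A\triangle D_i)-\Phi(A)\bigr)\ \ge\ 2\,W(B)-3\,W(A).\tag{2}$$
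Both sides are linear in the weights, which are nonnegative. So we may assume that there is only one clause $c$ and that its weight is one. A set $D_i$ that contains no variable of $c$ contributes zero to the sum.

Suppose first that at most one $D_i$ contains a variable of $c$. If there is such a set, then $A\triangle D_i$ agrees with $B$ on the variables of $c$. If there is none, then $A$ itself does. Either way, the sum equals $\Phi(B)-\Phi(A)$, and (2) follows from (1).

Otherwise, $c$ has two distinct variables, and they lie in two different sets $D_i$. Each of these sets flips one of the two literals, while passing from $A$ to $B$ flips both. There are three possibilities:

| true literals of $c$ under $A$ | left side of (2) | right side of (2) |
|:-:|:-:|:-:|
| $0$ | $2+2=4$ | $2-0=2$ |
| $1$ | $1-2=-1$ | $2-3=-1$ |
| $2$ | $-1-1=-2$ | $0-3=-3$ |

Inequality (2) holds in each row. □

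### 2.2 Analysis of the Approximation Ratio

It remains to add up the gains of the $T$ steps.

**Theorem 1.** *For every rational $0<\epsilon\le1$, LOCAL SEARCH is a deterministic $(\frac23-\epsilon)$-approximation algorithm for Max-2SAT-CC with nonnegative weights. Its running time is polynomial in the input length and in $1/\epsilon$.*

*Proof.* The running time was bounded above, and all $A_t$ are feasible. Let $M=\max_t W(A_t)$ be the weight satisfied by the output. Lemma 1, applied with an optimum assignment $B$, gives
$$\Phi(A_t)-\Phi(A_{t-1})\ \ge\ \frac{2\,\mathrm{Opt}-3M}{K}\qquad(t=1,\dots,T).$$
Summing over $t$ and using (1), we get
$$\frac TK\,(2\,\mathrm{Opt}-3M)\ \le\ \Phi(A_T)-\Phi(A_0)\ \le\ 3\,\mathrm{Opt}.$$
Since $K/T\le\epsilon$, it follows that $2\,\mathrm{Opt}-3M\le3\epsilon\,\mathrm{Opt}$, that is, $M\ge(\frac23-\epsilon)\,\mathrm{Opt}$. □

**Corollary 1 (Bläser and Manthey [5, Theorem 1]).** *For each $\epsilon>0$, Max-2SAT-CC can be approximated within $\frac{6+3e}{16+2e}-\epsilon$ in polynomial time.*

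*Proof.* Run LOCAL SEARCH with accuracy $\frac1{200}$. Its ratio is at least $\frac23-\frac1{200}>0.661>\frac{6+3e}{16+2e}$. □

The constant $\frac23$ cannot be improved for this algorithm. Let $K=1$, and take the clause $x_1\vee\overline{x_2}$ with weight two and the clauses $x_2\vee x_3$, $x_2\vee x_4$, and $x_2\vee x_5$ with weight one. Then $\Phi(\emptyset)=4$ and $\Phi(\{x_i\})=6$ for all $i$, so the algorithm may choose $\{x_1\}$ in every step. It then satisfies weight two, whereas $\{x_2\}$ satisfies weight three.

## 3 Conclusions

The theorem of Bläser and Manthey follows from a local search of $O(K)$ steps, whose analysis comes down to inequality (2) for one clause. The same proof gives the ratio $\frac23-\epsilon$ if *exactly* $K$ ones are required. In that case we call $A$ feasible if $|A|=K$ and start from any feasible $A_0$. The two lists in the proof of Lemma 1 then have equal length, so every $A\triangle D_i$ is again feasible.

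The proof of Lemma 1 relies on clauses having at most two literals. We leave open whether an equally short argument, without linear programming, reaches the ratio $\frac34$ or beats $1-e^{-1}$ for every fixed clause length.
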